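# The Sample Cost of Beating Two-Thirds in Local Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

In local sparsification, each of $n$ i.i.d. requests keeps at most $k$ compatible resources, and a coordinator computes a maximum matching on the kept edges. If the demand distribution is known, a $1-O(1/\sqrt k)$ fraction of the expected optimum can be preserved. We ask how much of this guarantee survives when the selection rule must be learned from $N$ sampled requests.

For worst-case distributions and sufficiently large $n$, we prove that the optimal preservation ratio tends to exactly $2/3$ as $k\to\infty$, throughout the range
$$n/k\ \ll\ N\ \ll\ n/(\log k\log\log k).$$
The barrier holds for every learner, and even if requests send arbitrary $k$-bit messages. The range is sharp up to the factor $\log\log k$: the ratio tends to $0$ when $N\ll n/k$, and $O(n/\log k)$ samples suffice to exceed $2/3$ by an absolute constant. Thus, with $n/t$ samples, a budget linear in $t$ approaches two-thirds, while a small constant improvement takes a budget between $2^{\Omega(t/\log t)}$ and $2^{O(t)}$.

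## 1 Introduction

Bipartite matching is the basic model for assigning requests $U$ to resources $V$. On a large platform, collecting the whole compatibility graph $G$ can cost more than solving it. Ahmadian, Cohen, and Roghani [1] introduced *local sparsification* to study this bottleneck. Each request reports $k$ edges without seeing the other requests, and a coordinator matches the reported graph $G_S$. They proved that sampling from a well-spread fractional plan is nearly lossless. Their follow-up [2] removes the spread assumption: the worst-case loss is at most $\sqrt{3/k}$ and at least $k^{-1/2-o(1)}$.

These guarantees rest on knowledge of the demand distribution. The experiments of [1] compare a rule trained on one hundred simulated markets with an untrained rule that keeps random edges. The simulation bounds of [2] require many observations of each request type, or simulations conditioned on the type. Neither paper determines whether a larger budget can compensate for having little data.

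We study this question by adding a training stage:

1. **Learning:** A learner sees $N=\lceil n/t\rceil$ independent requests from an unknown distribution and publishes a selection rule.
2. **Selection:** Each of $n$ fresh requests uses the rule to keep at most $k$ edges.
3. **Matching:** The coordinator computes a maximum matching of the kept edges.

For large $n$ and growing $k$, the best worst-case preservation ratio has three regimes.

| Samples | Optimal ratio |
|---|---|
| $N\ll n/k$ | $o(1)$ |
| $n/k\ll N\ll n/(\log k\log\log k)$ | $2/3\pm o(1)$ |
| $N\ge Cn/\log k$ | at least $2/3+c$ |

Here $c,C>0$ are absolute constants. With a known distribution, $k=300$ preserves 90% of the optimum [2]. With $n/t$ samples, guaranteeing 67% requires $k=2^{\Omega(t/\log t)}$.

A central message of [1] is that local sparsifiers overcome the limits of online matching. In the middle regime, the worst-case comparison is reversed. The online algorithm RANKING uses no samples and achieves $0.696$ on i.i.d. arrivals [15], which is more than any learned sparsifier can guarantee there.

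### 1.1 Technical Overview

The hard instance is built on a graph made of many large induced matchings. One of them, chosen secretly, is needed to exceed two-thirds. Resources outside it are occupied by dedicated requests, and requests outside it have private alternatives. To hide this choice, we give the vertices of the secret matching the same expected amount of auxiliary demand, but concentrate it on very few resources. Spread and concentrated demand have very different effects on the matching. Yet their rates can agree on $\Theta(t)$ moments, and then each resource reveals the difference to the learner with advantage only $2^{-\Omega(t)}$.

To approach two-thirds, we learn a price for each resource by stochastic gradient steps and let each request keep its cheapest neighbors. The analysis gives an inequality that also describes the instances on which this rule does no better than two-thirds.

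To cross the barrier, a request must recognize whether the resources on its list tend to be taken by inflexible requests. We measure this by the probability that a resource is covered in a uniformly random matching of those requests. This probability is approximated by a combination of tree counts with $O(t)$ edges, which has an unbiased estimator of variance $2^{O(t)}$. The estimate is useless for one resource, but its average over a list of $2^{O(t)}$ resources is accurate. Requests that find their lists contested then make a further selection.

### 1.2 Related work

**Local Sparsification.** The lower bounds of [2] concern either a known distribution or lists restricted to partners seen in simulations. The losses they prove vanish polynomially in the budget or the number of simulations. Our bound gives a loss of one-third against every learner. The hub example for our first regime follows the idea of Dobzinski, Nisan, and Oren [7] for simultaneous protocols.

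**Induced Matchings and Two-Thirds.** Goel, Kapralov, and Khanna [10] proved a two-thirds barrier for one-way communication, using Ruzsa–Szemerédi graphs derived from Fischer et al. [8]. We use their hard graph as a skeleton. In their setting the sender sees nothing of the edges that select the secret matching, whereas our learner samples the entire instance. Assadi and Behnezhad [3] hide the secret matching in random-order streams with XOR gadgets, at the price of a loss that shrinks as the hiding improves. Kapralov, Maystre, and Tardos [11] prove a two-thirds limit for one particular coreset.

**Degree-Constrained Subgraphs.** Our price rule produces an approximate edge-degree constrained subgraph [6, 4]. Bernstein [5] learns a related structure from a prefix of a random-order stream, with a bound on total space rather than on each request. Assadi and Behnezhad [3] beat two-thirds in that model by characterizing its tight instances. We follow that plan, but their augmentation step reacts to earlier arrivals, which a local rule cannot do.

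**Estimating the Unseen.** Moment matching and Chebyshev approximation underlie the $n/\log n$ bounds for support-size estimation [16, 17], and we borrow both tools. Random matchings have been used for sublinear estimation with query access [14], and matching size has been estimated from edge samples [12].

## 2 Problem Definition and the Learning Model

### 2.1 Learning a Selection Rule

An instance consists of a finite set $V$, a distribution $\mathcal D$ on subsets of $V$, and an integer $n$. The graph $G$ joins each of $n$ requests to an independent set of resources $R\sim\mathcal D$. We write $\nu$ for maximum matching size and set $\mathrm{OPT}=\mathbb E\,\nu(G)$.

**Definition 2.1 (Learner and Optimal Ratio).** Let $t\ge1$. A learner receives $V,n,k$ and $N=\lceil n/t\rceil$ independent draws from $\mathcal D$. Using these and its own coins, it outputs a randomized rule that maps each $R$ to a *list* $S\subseteq R$ with $|S|\le k$. The requests of $G$ apply the rule independently, producing $G_S$. We define
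$$\alpha_n(k,t)=\sup_{\text{learners}}\ \inf_{V,\mathcal D:\ \mathrm{OPT}>0}\ \frac{\mathbb E\,\nu(G_S)}{\mathrm{OPT}}.$$

The expectation includes the training stage. Shared randomness is covered by the learner's coins.

In the *message variant*, each request sends an arbitrary $k$-bit string instead of a list. The coordinator, who may know $\mathcal D$, outputs disjoint request–resource pairs and is credited for those that are edges of $G$.

### 2.2 The Expected Instance LP and Poisson Arrivals

Let $Z$ be the value of the Expected Instance LP. This is the maximum flow from types $R$, with supplies $n\mathcal D(R)$, to compatible resources of capacity one. It satisfies $(1-1/e)Z\le\mathrm{OPT}\le Z$ [1, Proposition 2.3]. By max-flow min-cut, some $Y^*\subseteq V$ satisfies
$$|Y^*|+n\Pr[R\not\subseteq Y^*]=Z.\tag{1}$$

We analyze our algorithms with $\mathrm{Poi}(n)$ requests. The expected matching size of $j$ i.i.d. sets is nondecreasing and concave in $j$, because matching size is a matroid rank function of the requests. Poissonization therefore multiplies each of $\mathrm{OPT}$ and $\mathbb E\,\nu(G_S)$ by a factor in $[1-n^{-1/2},1]$, which does not affect our statements for large $n$.

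We also use the Mecke formula [13, Chapter 4]. It computes an expected sum over tuples of distinct points of a Poisson process by integrating the tuple against the product intensity and inserting it into an independent copy of the process.

## 3 Three Regimes: From Samples to Local Choices

### 3.1 The Two-Thirds Barrier

Our main lower bound is proved in Appendix A.

**Theorem 3.1 (Two-Thirds Barrier).** For every $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. If $k\ge16$, $t\ge C_\epsilon\log k\log\log k$, and $n\ge k^{C_\epsilon\log\log k}$, then
$$\alpha_n(k,t)\le\tfrac23+\epsilon .$$
The bound holds already for instances with $\mathrm{OPT}\ge n/C_\epsilon$, and it also holds in the message variant.

### 3.2 Reaching the Barrier: A Price Rule

Put $N_0=\lfloor N/10\rfloor$ and $\tau=n/N_0$. For $n\ge20t$ we have $1\le\tau\le20t$. Given a budget $\kappa$ and prices $p\in\mathbb R^V$, let $S(R,p)$ minimize
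$$\operatorname{cost}(S,p)=\sum_{v\in S}p_v+\sum_{i=1}^{|S|}\Big(\frac i\kappa-1\Big)$$
over $S\subseteq R$ with $|S|\le\kappa$, with ties broken in a fixed way. A request thus takes its cheapest resources and becomes more selective as its list grows.

**Definition 3.2 (Price Rule).** Given samples $R_1,\dots,R_{2N_0}$, set $p_0=0$ and
$$g_j=\frac n\kappa\,\mathbf 1_{S(R_j,p_{j-1})},\qquad p_j=\frac1j\sum_{i\le j}g_i .$$
A fresh request with set $R$ draws $j$ uniformly from $\{N_0+1,\dots,2N_0\}$ and keeps $S(R,p_{j-1})$.

Appendix B analyzes this rule and shows that a budget linear in $t$ is necessary for any constant ratio.

**Theorem 3.3 (The First Threshold).** There is an absolute constant $C$ such that, for all $k,t\ge1$ and all sufficiently large $n$,
$$\tfrac23-C\sqrt{t/k}\ \le\ \alpha_n(k,t)\ \le\ C\sqrt{k/t}.$$

### 3.3 Crossing the Barrier

The nearly exponential budget forced by Theorem 3.1 is close to sufficient. The proof is in Appendix C.

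**Theorem 3.4 (The Second Threshold).** There are absolute constants $c,C>0$ such that, for all $t\ge1$, all $k\ge2^{Ct}$, and all sufficiently large $n$,
$$\alpha_n(k,t)\ge\tfrac23+c .$$

**Corollary 3.5 (Three Regimes).** Let $k\to\infty$, let $t=t(k)\ge1$, and let $n$ be sufficiently large in terms of $k$ and $t$.

- If $t/k\to\infty$, then $\alpha_n(k,t)\to0$.
- If $t/k\to0$ and $t/(\log k\log\log k)\to\infty$, then $\alpha_n(k,t)\to2/3$.
- If $t\le(\log_2k)/C$, then $\alpha_n(k,t)\ge2/3+c$.

*Proof.* The first item follows from Theorem 3.3, the second from Theorems 3.1 and 3.3, and the third from Theorem 3.4. ∎

## 4 Conclusion and Open Questions

Up to a ratio of two-thirds, budget and data are interchangeable: what matters is $kN/n$. Beyond two-thirds, a budget of $k$ reduces the worst-case sample requirement from $n$ by only a roughly logarithmic factor.

Two questions remain. The first is the $\log\log k$ gap at the second threshold, which enters our proof only through the size of the graph in Lemma A.1. The second is what happens above that threshold. We have not computed the constant $c$, and we do not know whether $2^{O_\epsilon(t)}$ edges per request can guarantee a ratio of $1-\epsilon$.

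## A Proof of Theorem 3.1

Fix a small $\delta>0$ with $1/\delta$ an integer. We prove the bound $2/3+O(\delta)$. Implied constants are absolute unless they carry the subscript $\delta$.

### A.1 Induced Matchings and Indistinguishable Rates

The first lemma is a cyclic version of the construction in [8, 10].

**Lemma A.1 (Induced Matchings).** Let $d$ be a multiple of $1/\delta$, let $\Gamma=\mathbb Z_{2d}^d$, and let $m=|\Gamma|$. There is a set $\mathcal A\subseteq\{\pm1\}^d$ of size $T=\lfloor e^{\delta^2d/4}\rfloor$ with the following property. For each $a\in\mathcal A$ there are sets $A_a\subseteq\Gamma$ and $B_a=A_a+a$, of size $(1-\delta)m/2$, such that $x+a'\notin B_a$ for all $x\in A_a$ and $a'\in\mathcal A\setminus\{a\}$.

*Proof.* Two random sign vectors satisfy $|\langle a,a'\rangle|>\delta d$ with probability at most $2e^{-\delta^2d/2}$. By a union bound, there are $T$ vectors with no such pair.

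Let $A_a$ consist of the $x$ with $\langle a,x\rangle\bmod 2d\in[0,(1-\delta)d)$. The residue is uniform over $x\in\Gamma$, which gives the stated size. The residues of $B_a$ lie in $[d,(2-\delta)d)$. For $x\in A_a$ and $a'\ne a$, the residue of $x+a'$ has a representative in $[-\delta d,d)$. These two ranges are disjoint modulo $2d$. ∎

The second lemma is a moment-matching pair in the style of [17]. We write $\mathsf T_s$ for the Chebyshev polynomial of degree $s$.

**Lemma A.2 (Flat and Spiky Rates).** For each integer $s\ge1$, put $\Lambda=1+\delta^{-2}+4s^2\delta^{-3}$. There are finitely supported random variables $\xi_F,\xi_S\in[0,\Lambda]$, both of mean one, such that
$$\Pr[\xi_F=1]\ge1-\delta,\qquad \Pr[\xi_S\ne0]\le\delta^2 .$$
Moreover, for $0\le\theta\le s/(4e\Lambda)$, the mixtures $\mathrm{Poi}(\theta\xi_F)$ and $\mathrm{Poi}(\theta\xi_S)$ are within total variation distance $2^{-s}$.

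*Proof.* Let $\phi$ be the decreasing affine map from $[\delta^{-2},\Lambda-1]$ onto $[-1,1]$, so that $\phi(0)=1+\delta/(2s^2)$. Choose $y_0<\dots<y_s$ in that interval with $\mathsf T_s(\phi(y_i))=(-1)^i$.

Lagrange interpolation gives $q(0)=\sum_ic_iq(y_i)$ for every polynomial $q$ of degree at most $s$, where $c_i=\prod_{j\ne i}y_j/(y_j-y_i)$ has sign $(-1)^i$. Hence
$$\sum_ic_i=1,\qquad \sum_i|c_i|=\mathsf T_s(\phi(0))\le\cosh\sqrt\delta\le1+\delta .$$

Let $\pi_F$ put mass $1$ at $0$ and mass $|c_i|$ at $y_i$ for odd $i$. Let $\pi_S$ put mass $c_i$ at $y_i$ for even $i$. These measures have equal moments of orders $0,\dots,s$, and their common total mass is at most $1+\delta$. Normalize them to probability measures.

Draw $y\sim\pi_F$, and set $\xi_F=1+y$ with probability $1/(1+y)$ and $\xi_F=0$ otherwise. Define $\xi_S$ from $\pi_S$ in the same way. The two probability bounds follow. For $j\ge1$, the $j$th moment of either variable is $\mathbb E(1+y)^{j-1}$. So both means are one, and the moments agree up to order $s$.

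Expanding $e^{-\theta\xi}(\theta\xi)^i/i!$ in powers of $\xi$ and summing over $i$ bounds the distance between the mixtures by
$$\sum_{j>s}\frac{(2\theta\Lambda)^j}{j!}\le\sum_{j>s}\Big(\frac{2e\theta\Lambda}{j}\Big)^j\le2^{-s}.\qquad∎$$

### A.2 The Hard Distribution

**Parameters.** Set
$$s=\lceil2\log_2m\rceil,\quad g=\lceil\Lambda/\delta^2\rceil,\quad n_1=mg(1+1/\delta),\quad \beta=k\lceil\log_2(Tg+2)\rceil .$$
Both $\Lambda$ and $g$ are polynomial in $d$, while $T$ is exponential in $d$. We can therefore choose $d=\Theta_\delta(\log k)$ so that
$$\Lambda\big(\sqrt{\beta/T}+n_12^{-s}\big)\le\delta .\tag{2}$$

Removing samples cannot help a learner, so it suffices to treat
$$t=\frac{44\Lambda}{\delta s}=O_\delta(\log k\log\log k).$$
Let $n\ge n_1/\delta^5$, where $n_1/\delta^5=k^{O_\delta(\log\log k)}$. The instance consists of $\ell=\lfloor n/n_1\rfloor$ independent gadgets. Put $n'=\ell mg=\Theta(\delta n)$.

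**Resources.** For each $x\in\Gamma$, a gadget has a block $Q_x$ of $g$ *public* resources and a block $P_x$ of $g/\delta$ *private* resources. It thus has $n_1$ resources. The gadget draws a uniform secret $a\in\mathcal A$. Each resource $v$ then draws an independent rate $\lambda_v$ as follows.

| Resource | Rate |
|---|---|
| $v\in Q_y$, $y\notin B_a$ | $\xi_F/\delta$ |
| $v\in Q_y$, $y\in B_a$ | $\xi_S/\delta$ |
| $v\in P_x$, $x\notin A_a$ | $\delta\xi_F$ |
| $v\in P_x$, $x\in A_a$ | $\delta\xi_S$ |

**Requests.** Let $\Sigma$ be the sum of the rates over all gadgets. A draw from $\mathcal D$ picks an *anchor* $v$ with probability $\lambda_v/\Sigma$.

- If $v$ is public, then $R=\{v\}$.
- If $v\in P_x$, then $R=\{v\}\cup\bigcup_{a'\in\mathcal A}J_{a'}$. Here $J_{a'}$ contains each resource of the same gadget's block $Q_{x+a'}$ independently with probability $\delta$.

If $\Sigma=0$, we let $R=\emptyset$.

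We have $n-n_1<\mathbb E\Sigma\le n$, and every rate is at most $\Lambda/\delta\le n_1$. Given the secrets, the rates are independent and their means do not depend on the secrets. Hence
$$\mathbb E(\Sigma-n)^2\le2n_1n\le2\delta^5n^2.\tag{3}$$
All expectations below include the random choice of $\mathcal D$.

### A.3 The Offline Optimum

**Lemma A.3.** $\mathbb E\,\nu(G)\ge(3/2-O(\delta))\,n'$.

*Proof.* By (3), using $\mathrm{Poi}(\Sigma)$ requests instead of $n$ changes the expected matching size by $O(\delta^2n)=O(\delta n')$. After this change, each $v$ independently anchors $\mathrm{Poi}(\lambda_v)$ requests. In each gadget we find three vertex-disjoint matchings, each of expected size at least $(1/2-O(\delta))mg$.

First, a public resource in $Q_y$ with $y\notin B_a$ anchors a request with probability at least $(1-\delta)(1-e^{-1/\delta})$. Match it to one such request.

Second, a private resource in $P_x$ with $x\notin A_a$ anchors a request with probability at least $(1-\delta)(1-e^{-\delta})=\delta(1-O(\delta))$. Match it to one such request.

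Third, fix $x\in A_a$. The number of requests anchored in $P_x$ has mean $g$ and variance at most $g(1+\delta\Lambda)=O(\delta^2g^2)$. Match these requests greedily into $Q_{x+a}$. While $\delta g$ resources of that block remain free, a request fails with probability at most $e^{-\delta^2g}\le\delta$. So at least $(1-O(\delta))g$ requests are matched in expectation. ∎

### A.4 Proof of the Barrier

Given its anchor, a list of $k$ resources can be encoded in $\beta$ bits. We can therefore treat both variants at once. Each request sends $\beta$ bits, and the coordinator is also told the rates, the secrets, the anchors, and the learner's state.

**What the learner sees.** Instead of its sample, give the learner an independent count $\mathrm{Poi}(4\lambda_v/t)$ for each $v$. The law of a request given its anchor is known. Hence, when the counts total at least $N$, the learner can simulate its original sample by taking $N$ of these anchors in random order.

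By (3), the event $|\Sigma-n|\le\delta n$ fails with probability $O(\delta^3)$. On this event, the counts total less than $N$ with probability $O(t/n)=O(\delta^5)$. The two failures together account for $O(\delta n')$ matched edges. On the same event, the expected number of fresh requests anchored at $v$ is at most $(1+2\delta)\lambda_v$.

Fix a gadget, and let $\omega$ consist of all counts and the learner's coins. Our choice of $t$ gives $4/(\delta t)\le s/(4e\Lambda)$. By Lemma A.2, for every secret $a$, the gadget's counts are within total variation distance $n_12^{-s}$ of the counts obtained by using $\xi_F$ everywhere. Consequently, the pair $(a,\omega)$ is within distance $n_12^{-s}$ of an independent pair in which $a$ is uniform.

**Ordinary edges.** Call an edge *special* if it joins a request anchored in $P_x$, for some $x\in A_a$, to the block $Q_{x+a}$. By Lemma A.1, every other edge of the gadget touches one of the following:

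- a public resource in a block $Q_y$ with $y\notin B_a$;
- a request anchored in a block $P_x$ with $x\notin A_a$;
- a resource whose rate was drawn using $\xi_S$ and is nonzero.

The expected sizes of these sets are at most $(1/2+O(\delta))mg$, $(1/2+O(\delta))mg$, and $\delta^2n_1=O(\delta mg)$. So ordinary edges contribute at most $(1+O(\delta))mg$ per gadget.

**Special edges.** Fix $\omega$ and a private anchor $v$. Let $W$ be the message of a request with that anchor, and put
$$\psi_{v,a'}(\omega)=\min\{1,\sqrt{I(W;J_{a'})}\}.$$
The sets $J_{a'}$ are independent, so $\sum_{a'}I(W;J_{a'})\le\beta$. The average of $\psi_{v,a'}(\omega)$ over $a'$ is therefore at most $\sqrt{\beta/T}$. For the true secret $a$, near-independence gives
$$\mathbb E\,\psi_{v,a}(\omega)\le\sqrt{\beta/T}+n_12^{-s}.$$

Now condition on everything except this request's sets $J_{a'}$ and its private coins. The resource assigned to the request is then a function of $W$. If $W$ and $J_a$ were independent, this resource would lie in $J_a$ with probability at most $\delta$. By Pinsker's inequality, the actual probability is at most $\delta+\psi_{v,a}(\omega)$.

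A gadget has $mg/\delta$ private resources, each of rate at most $\delta\Lambda$. Up to the factor $1+2\delta$, the expected number of credited special edges is thus at most
$$\sum_{v\text{ private}}\mathbb E\big[\lambda_v(\delta+\psi_{v,a}(\omega))\big]\le\delta mg+mg\Lambda\big(\sqrt{\beta/T}+n_12^{-s}\big)\le2\delta mg,$$
where the last step is (2).

**Conclusion.** Let $\mathrm{ALG}$ be the expected number of credited edges on $\mathcal D$. Its average over $\mathcal D$ is at most $(1+O(\delta))n'$. Together with Lemma A.3, this gives a distribution $\mathcal D$ with
$$(2/3+O(\delta))\,\mathrm{OPT}-\mathrm{ALG}\ge\delta n' .$$
On this distribution, the ratio is at most $2/3+O(\delta)$ and $\mathrm{OPT}=\Omega(\delta^2n)$. ∎

## B Proof of Theorem 3.3

### B.1 Prices Track Loads

Let $H$ be the graph kept by the price rule with budget $\kappa$. Give each edge weight $1/\kappa$, and let $x_i=\deg_H(i)/\kappa$ be the *load* of vertex $i$. Inside norms, $x$ denotes the vector of resource loads, and $\|\cdot\|$ is the Euclidean norm. For a matching $M$ of $G$, define
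$$\mathcal E_1=\frac1\kappa\sum_{uv\in H}(x_u+x_v-1)_+,\qquad \mathcal E_2=\sum_{uv\in M\setminus H}(1-x_u-x_v)_+ .$$

**Lemma B.1 (Approximate Degree Constraints).** Let $\tau\le\kappa\le n$ and $\gamma=\sqrt{\tau/\kappa}$. Suppose that $(G,M)$ is independent of the rule's training sample and of the indices drawn by the requests. Then
$$\mathbb E[\mathcal E_1+\mathcal E_2]=O(\gamma Z),\qquad \mathbb E\|x\|_1\le4Z,\qquad \mathbb E\|x\|^2=O(Z).$$
Moreover, each resource lies in at most $4\kappa/\tau$ training lists.

*Proof.* For $p\ge0$, minimality of $S=S(R,p)$ gives
$$p_v+\frac{|S|}\kappa\le1\quad(v\in S),\qquad p_v+\frac{|S|+1}\kappa\ge1\quad(v\in R\setminus S).\tag{4}$$
A resource is thus listed only when its price is at most one. By induction, $jp_{j,v}\le j+n/\kappa$. For $j\ge N_0$ this yields $p_{j,v}\le2$, which proves the last assertion. Splitting the coordinates according to $Y^*$ in (1) also gives $\mathbb E\|p_j\|_1\le2Z$ for $j\ge N_0$.

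*Convergence of prices.* The function $f(p)=\frac n\kappa\mathbb E_R\min_S\operatorname{cost}(S,p)$ is concave. The vector $\rho(p)=\frac n\kappa\mathbb E_R\mathbf 1_{S(R,p)}$ is a supergradient at $p$.

Let $p^*$ maximize $f(p)-\|p\|^2/2$. Then $p^*$ is a supergradient of $f$ at $p^*$, so $p^*=\frac n\kappa\mathbb E\mathbf 1_{S^*}$ for a randomized choice $S^*$ of minimizers at $p^*$. It follows that $0\le p^*\le1$, and (1) gives $\|p^*\|^2\le\|p^*\|_1\le Z$. Monotonicity of supergradients gives
$$\langle\rho(p)-p^*,\,p-p^*\rangle\le0\quad\text{for all }p .$$

Put $w_j=j(p_j-p^*)$, so that $w_j=w_{j-1}+g_j-p^*$. By the last inequality, the cross term in $\|w_j\|^2$ has nonpositive mean. Also $\|g_i\|^2=\frac n\kappa\|g_i\|_1$. For $N_0\le j\le2N_0$ we obtain
$$\mathbb E\|w_j\|^2\le\sum_{i\le j}\mathbb E\big(\|g_i\|^2+\|p^*\|^2\big)\le j\Big(\frac{2n}\kappa+1\Big)Z\le3j^2\gamma^2Z.\tag{5}$$

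*Convergence of loads.* Let $\bar\rho=\frac1{N_0}\sum_{j>N_0}\rho(p_{j-1})$. It differs from $\frac1{N_0}\sum_{j>N_0}g_j=2p_{2N_0}-p_{N_0}$ by an average of martingale differences. Hence $\mathbb E\|\bar\rho\|_1\le4Z$, and (5) gives $\mathbb E\|\bar\rho-p^*\|^2=O(\gamma^2Z)$.

Given the training sample, $x_v$ has mean $\bar\rho_v$ and variance $\bar\rho_v/\kappa$. Therefore
$$\mathbb E\|x-p^*\|^2=O(\gamma^2Z),\tag{6}$$
and both norm bounds in the lemma follow.

*The error $\mathcal E_2$.* Let $p^u$ be the price vector used by request $u$. By (4),
$$\mathcal E_2\le\sum_{uv\in M}\big(1/\kappa+|p^u_v-p^*_v|+|p^*_v-x_v|\big).$$
Average over the indices, which are independent of $M$. Each resource occurs at most once in the sum, and $\mathbb E|M|\le Z$. Cauchy–Schwarz with (5) and (6) gives $\mathbb E\mathcal E_2=O(\gamma Z)$.

*The error $\mathcal E_1$.* For $uv\in H$, (4) gives $(x_u+x_v-1)_+\le|x_v-p_v^*|+(p_v^*-p_v^u)_+$. Writing $w^-$ for the coordinatewise negative part, we get
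$$\mathbb E\mathcal E_1\le\mathbb E\big[\|x\|\,\|x-p^*\|\big]+\frac1{N_0^2}\sum_{j>N_0}\mathbb E\langle g_j,w_{j-1}^-\rangle .$$
The first term is $O(\gamma Z)$ by (6). For the second, smoothness of $w\mapsto\frac12\|w^-\|^2$ gives
$$\langle g_j,w_{j-1}^-\rangle\le\tfrac12\|w_{j-1}^-\|^2-\tfrac12\|w_j^-\|^2+\langle p^*,w_{j-1}^-\rangle+\tfrac12\|g_j-p^*\|^2 .$$
Sum over $j>N_0$. The first two terms telescope, and (5) with $\|p^*\|\le\sqrt Z$ bounds the expected total by $O(N_0^2\gamma Z)$. ∎

### B.2 A Stable Two-Thirds Inequality

Let $\mathcal C$ be any vertex cover of $H$. Let $b$ be the number of edges of $M$ that it misses, and let $\mathcal W$ be the set of their $2b$ endpoints. Put $h=|\mathcal C|-(|M|-b)\ge0$. For $i\in\mathcal C$, let $y_i\le x_i$ be the weight of the edges from $i$ to $\mathcal W$.

The next lemma is the counting argument of [4, 3] with its remainder terms kept.

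**Lemma B.2 (Two-Thirds with Remainder).** The nonnegative quantity
$$\Psi=\sum_{i\in\mathcal W}(x_i-\tfrac12)^2+\sum_{i\in\mathcal C}(y_i-\tfrac12)^2+\sum_{i\in\mathcal C}y_i(x_i-y_i)$$
satisfies
$$4\Psi+2h\le3|\mathcal C|-2|M|+4(\mathcal E_1+\mathcal E_2).$$

*Proof.* Every edge of $H$ at $\mathcal W$ ends in $\mathcal C$. Let $\sigma=\sum_{\mathcal W}x_i=\sum_{\mathcal C}y_i$ be the total weight of these edges. The $b$ missed edges are not in $H$, so $\sigma\ge b-\mathcal E_2$.

Summing $x_u+x_v-1$ over the weighted edges between $\mathcal W$ and $\mathcal C$ gives $\sum_{\mathcal W}x_i^2+\sum_{\mathcal C}y_ix_i\le\sigma+\mathcal E_1$. Expanding the squares in $\Psi$, we get
$$\Psi\le\mathcal E_1-\sigma+\frac b2+\frac{|\mathcal C|}4\le\frac{|\mathcal C|-2b}4+\mathcal E_1+\mathcal E_2 .$$
Now substitute $b=|M|-|\mathcal C|+h$. ∎

### B.3 Proof of the First Threshold

**The guarantee.** We may assume $k\ge20t$, since otherwise the bound is trivial. Take $\kappa=k$, a maximum matching $M$ of $G$, and a minimum vertex cover $\mathcal C$ of $H$. König's theorem and Lemmas B.1 and B.2 give
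$$\mathbb E\,\nu(H)\ge\tfrac23\mathrm{OPT}-O(\sqrt{t/k})\,Z .$$

**The hard instance.** We may assume $k\le t\le n$. Put $d=\lceil\sqrt{kt}\rceil$. Take $4Nd+n^2$ resources, and designate a uniformly random set of $4Nd$ of them as hubs. A request consists of $d$ random distinct hubs and one random non-hub. The non-hubs alone give $\mathrm{OPT}\ge n-1$.

Tell the learner which resources in its sample are hubs. It sees at most a quarter of the hubs. By Chebyshev's inequality, a fresh request has at least $d/2$ unseen hubs except with probability $4/d$. Its non-hub is unseen except with probability $1/n$.

When both events hold, the non-hub is conditionally uniform among the request's unseen resources. So it is kept with probability at most $2k/d+4/d+1/n$. Averaging over the choice of hubs,
$$\mathbb E\,\nu(G_S)\le4Nd+\frac{6kn}d+1=O\big(n\sqrt{k/t}\big).\qquad∎$$

## C Proof of Theorem 3.4

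Let $K$ be a large parameter. Implied constants in this appendix do not depend on $K$. Set
$$r=\lceil K\tau\rceil,\quad \kappa_0=r^2,\quad D=32\kappa_0,\quad \Delta=8D,\quad \kappa_1=\lceil e^{c_1r}\rceil,$$
where $c_1\ge1$ is an absolute constant chosen in Lemma C.1. Assume $n\ge\kappa_1$.

A nonnegative random variable is *negligible* if its expectation is $o(Z)$ as $K\to\infty$. We write $\approx$ and $\gtrsim$ for equality and inequality up to negligible terms. By Cauchy–Schwarz, $\sqrt{\zeta\zeta'}$ is negligible whenever $\zeta$ is negligible and $\mathbb E\zeta'=O(Z)$.

### C.1 Random Matchings and Tree Counts

For a graph $F$, let $m_v(F)$ be the probability that $v$ is covered by a matching chosen uniformly from all matchings of $F$.

The *path tree* of $F$ at $v$ has the self-avoiding paths from $v$ as its vertices, with each path adjacent to its one-edge extensions. Let $\mathbf A$ be its adjacency matrix. Godsil's identity [9] for the matching polynomial $\mu$ states that
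$$\frac{\mu(F-v,z)}{\mu(F,z)}=\big[(zI-\mathbf A)^{-1}\big]_{vv}.$$
Evaluating it at $z=\sqrt{-1}$ gives
$$m_v(F)=\big[\mathbf A^2(I+\mathbf A^2)^{-1}\big]_{vv}.$$
If $F$ has maximum degree at most $\Delta$, so does the path tree, and the spectrum of $\mathbf A^2$ lies in $[0,4\Delta]$.

A *$j$-pattern at $v$* is a rooted plane tree with $j$ edges, together with a homomorphism to $F$ that sends the root to $v$ and is injective along each path from the root. Depth-first traversal identifies these patterns with closed walks of length $2j$ from the root of the path tree. Their number is therefore $[\mathbf A^{2j}]_{vv}$.

Define the polynomial $q(y)=\sum_{j=0}^sa_jy^j$ by
$$1-q(y)=\frac1{1+y}\left(1-\frac{\mathsf T_{s+1}(1-y/(2\Delta))}{\mathsf T_{s+1}(1+1/(2\Delta))}\right).$$
For a suitable $s=O(\sqrt\Delta)=O(r)$, it is within $1/200$ of $y/(1+y)$ on $[0,4\Delta]$. A polynomial of degree $s$ bounded by $2$ on $[0,1]$ has coefficients of size $e^{O(s)}$. After rescaling, this gives
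$$|a_j|\le e^{O(r)}D^{-j}.\tag{7}$$

Let $P_v(F)$ be the sum of $a_j$ over all $j$-patterns at $v$ with $j\le s$. Then
$$|P_v(F)-m_v(F)|\le1/200\quad\text{if $F$ has maximum degree at most }\Delta.\tag{8}$$
Let $\widehat P_v(F)$ be the same sum, with each pattern multiplied by a factor $\tau$ for each distinct request in its image.

### C.2 The Selection Rule

The learner uses four disjoint batches of $2N_0$ samples.

1. On the first batch, train the price rule with budget $\kappa_0$. Call a list of this rule *short* if its size is at most $\kappa_0/8$.
2. On the second batch, train the price rule with budget $\kappa_1$.
3. Apply the first rule to $\mathrm{Poi}(N_0)$ samples from the third batch, and let $\widehat L$ be the graph of their short lists. A request $u$ that draws the list $S_u$ from the second rule is *flagged* if
$$\hat z_u:=\frac1{\kappa_1}\sum_{v\in S_u}\widehat P_v(\widehat L)\ge\frac1{24}.$$
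4. Replace the set of every unflagged request by $\emptyset$. On the fourth batch, train the price rule with budget $\kappa_0$ for this modified distribution.

A fresh request keeps the union of its three lists. This uses at most $2\kappa_0+\kappa_1=2^{O(Kt)}$ edges.

The Poisson count in step 3 exceeds $2N_0$ with probability tending to zero as $n$ grows, independently of $G$. This costs a vanishing fraction of $\mathrm{OPT}$, so we analyze the untruncated version.

Let $H_0,H_1,H_2$ be the graphs kept by the three price rules, in order. Let $L\subseteq H_0$ be the graph of short lists.

### C.3 Accuracy of the Scores

**Lemma C.1 (Score Estimation).** There is a graph $L^\circ$ of maximum degree at most $\Delta$, obtained from $L$ by deleting the edges at negligibly many resources, with the following property. Put
$$z_u=\frac1{\kappa_1}\sum_{v\in S_u}m_v(L^\circ).$$
Then only negligibly many requests satisfy both $|S_u|\ge\kappa_1/4$ and $|\hat z_u-z_u|>1/50$.

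*Proof.* Let $d_v$ be the expected degree of resource $v$ in $H_0$, given the first batch. Call $v$ *congested* if $d_v>D$. Delete the edges at congested resources from $L$ and $\widehat L$ to obtain $L'$ and $\widehat L'$. Then delete the edges at resources of degree above $\Delta$ from $L'$ to obtain $L^\circ$.

**Step 1: High degrees are rare.** Let $I_j$ indicate that $v$ lies in the $j$th training list of the first rule, and let $\pi_j$ be its conditional mean given the past. Then $d_v=\tau\sum_{j>N_0}\pi_j$. Lemma B.1 gives $\sum_jI_j\le4\kappa_0/\tau$ and $\sum_v\mathbb Ed_v\le4\kappa_0Z$.

The process $\exp\sum_j(\pi_j/2-I_j)$ is a supermartingale. Start it just after the partial sum $\pi_{N_0+1}+\pi_{N_0+2}+\cdots$ first exceeds one. This happens with probability at most $\mathbb Ed_v$, and the partial sum is then at most two. For $y\ge D$ we obtain
$$\Pr[d_v>y]\le\mathbb E[d_v]\exp\Big(\frac{4\kappa_0}\tau+1-\frac y{2\tau}\Big)\le\mathbb E[d_v]\,e^{-y/(4\tau)} .$$
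Since $D/(4\tau)\ge8Kr$ and $s=O(r)$, for large $K$ this gives
$$\mathbb E\sum_{v:\,d_v>D}(d_v/D)^s\le4\kappa_0Z\sum_{i\ge1}(i+1)^se^{-8iKr}\le Ze^{-Kr}.\tag{9}$$

Given the first batch, the degree of $v$ in $L'$ is Poisson with mean at most $\min(d_v,D)$. Hence, for large $K$,
$$\mathbb E\sum_{v:\,\deg_{L'}v>\Delta}\Big(\frac{\deg_{L'}v}D\Big)^s\le4\kappa_0Z\sum_{i>8D}\Big(\frac iD\Big)^s\Big(\frac e8\Big)^i\le Ze^{-Kr}.\tag{10}$$
In particular, (9) and (10) show that the deletions affect negligibly many resources.

**Step 2: Counting patterns.** Condition on the first two batches. The lists of $L'$ and $\widehat L'$ form Poisson processes whose intensities are in the ratio $\tau:1$. The Mecke formula therefore gives $\mathbb E\widehat P_v(\widehat L')=\mathbb EP_v(L')$.

To bound an expected weighted count of $j$-patterns, choose the plane tree in at most $4^j$ ways and embed it edge by edge from one of its vertices. Each step is of one of three kinds.

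- A step from a request has at most $\kappa_0$ choices.
- A step from a resource $v$ to a new request contributes a factor of at most $d_v$. In the sample, the weight $\tau$ cancels the lower intensity.
- A step to one of at most $2s$ previously used requests contributes at most $2s\tau$, which is at most $D$ for large $K$. This allows for embedding two patterns in succession.

In $L'$ and $\widehat L'$, each step thus contributes a factor of at most $2D$.

By the Mecke formula, pairs of patterns with disjoint request sets contribute exactly $\mathbb E\widehat P_v\cdot\mathbb E\widehat P_w$ to $\mathbb E[\widehat P_v\widehat P_w]$. The covariance therefore comes from pairs that share a request. Embed the first pattern from $v$ and the second from a shared request. By (7),
$$\sum_w\big|\operatorname{Cov}\big(\widehat P_v(\widehat L'),\widehat P_w(\widehat L')\big)\big|\le s(s+1)\tau\Big(\sum_j|a_j|(8D)^j\Big)^2\le\Xi,$$
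where $\Xi=e^{O(r)}$. The same bound holds for $P_v(L')$.

Inserting one fixed list of at most $\kappa_0$ uncongested resources into $L'$ changes the vector $(P_v)_v$ by at most $(s+1)\sum_j|a_j|(8D)^j$ in expected $\ell_1$ norm. We enlarge $\Xi=e^{O(r)}$ to bound this as well, and choose $c_1$ so that $\kappa_1\ge e^r\,\Xi$.

For an inserted request $u$ with any fixed lists, we now have
$$\mathbb E\Big|\frac1{\kappa_1}\sum_{v\in S_u}\big(\widehat P_v(\widehat L')-P_v(L')\big)\Big|\le2\sqrt{\Xi/\kappa_1}+\Xi/\kappa_1\le3e^{-r/2}.$$
By Lemma B.1, the expected number of requests with $|S_u|\ge\kappa_1/4$ is at most $16Z$. The Mecke formula and Markov's inequality show that the displayed average exceeds $1/200$ in absolute value for negligibly many of them.

**Step 3: Undoing the deletions.** A pattern of $\widehat L$ that is missing from $\widehat L'$ contains a congested resource. Embed it from its resource $w$ of largest $d_w$, so that each step contributes at most $2d_w$. Similarly, embed a pattern of $L'$ that is missing from $L^\circ$ from its resource of largest degree. By (7), (9), and (10),
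$$\mathbb E\sum_v\Big(|\widehat P_v(\widehat L)-\widehat P_v(\widehat L')|+|P_v(L')-P_v(L^\circ)|\Big)\le Ze^{O(r)-Kr}.$$

Let $J$ be the set of resources whose summand exceeds $1/100$, so that $\mathbb E|J|\le Ze^{O(r)-Kr}$. Let $x$ denote the resource loads in $H_1$. At most $\kappa_1\sqrt{|J|}\,\|x\|$ of the lists $S_u$ meet $J$. By Lemma B.1, this number has expectation at most $Ze^{O(r)-Kr/2}$, so it is negligible.

For every remaining request with $|S_u|\ge\kappa_1/4$, the errors from Step 2, Step 3, and (8) total at most $\frac1{200}+\frac1{100}+\frac1{200}=\frac1{50}$. ∎

### C.4 Proof of the Second Threshold

We claim that for some absolute $K$, the rule has ratio at least $2/3+1/K$ for every $t$, every sufficiently large $n$, and every $\mathcal D$. This implies the theorem.

Suppose not, and take a counterexample for each $K$ in a sequence tending to infinity. Let $M$ be a maximum matching of $G$, chosen as a function of $G$. Let $\mathcal C=X\cup Y$ be a minimum vertex cover of $H_0\cup H_1\cup H_2$. Define $b$, $h$, and $\mathcal W=A\cup B$ as in Appendix B.2. Here $X$ and $A$ are sets of requests, while $Y$ and $B$ are sets of resources.

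**The structure of a tight instance.** By assumption, $\mathbb E[3|\mathcal C|-2|M|]\le o(Z)$. Lemmas B.1 and B.2 then show that $\mathcal E_1$, $\mathcal E_2$, $\Psi$, and $h$ are negligible for both $H_0$ and $H_1$.

In either graph, the cover vertices with $y_i\ge1/4$ contribute at most $4\Psi$ to $\sum_{\mathcal C}(x_i-y_i)$. At most $16\Psi$ cover vertices have $y_i<1/4$. Their total load is at most $16\Psi+\mathcal E_1$, because requests have load at most one and $\sum_v(x_v-1)_+\le\mathcal E_1$. So $\sum_{\mathcal C}(x_i-y_i)$ is negligible. Together with Cauchy–Schwarz, this gives two facts for both graphs:

- **(a)** $\sum_{i\in\mathcal W\cup\mathcal C}|x_i-\frac12|$ is negligible.
- **(b)** The total weight of the edges outside $A\times Y$ and $X\times B$ is negligible.

Counting the weight of $A\times Y$ and of $X\times B$ from both sides gives $|X|\approx|Y|\approx b$. Since $|M|=|\mathcal C|+b-h$, we have $|M|\approx3b$. In particular, $\mathbb Eb=\Omega(Z)$.

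**Short lists distinguish $Y$ from $B$.** In this part, loads refer to $H_0$. All but at most $2h$ resources $v\in Y$ are matched by $M$ to a request $u\notin\mathcal C$. Such a request also lies outside $\mathcal W$.

By (a) and (b), all but negligibly many of these edges have $x_u\le1/8$ and $x_v\le5/8$. Each such edge either lies in $L$ or contributes at least $1/4$ to $\mathcal E_2$. Thus $\nu(L^\circ)\gtrsim b$.

Write $m_i=m_i(L^\circ)$. In a uniformly random matching, an edge $uv$ is present with the same probability that both of its ends are uncovered. Hence $1\le m_u+m_v+\Pr[uv\text{ is present}]$. Summing over a maximum matching of $L^\circ$ gives $\sum_{v\in V}m_v\ge\nu(L^\circ)/3$.

By (a), negligibly many requests of $X$ have short lists. These requests cover every edge of $L^\circ$ whose resource is outside $Y$. Therefore
$$\sum_{v\in V\setminus Y}m_v\approx0,\qquad \sum_{v\in Y}m_v\gtrsim\frac b3.\tag{11}$$

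**Flags distinguish $A$ from $X$.** Facts (a) and (b) for $H_1$, together with (11), give
$$\sum_{u\in X}z_u\approx\frac12\sum_{v\in B}m_v\approx0,\qquad \sum_{u\in A}z_u\approx\frac12\sum_{v\in Y}m_v\gtrsim\frac b6 .$$
Since $|A|=b$ and $z_u\le1$, the number of $u\in A$ with $z_u\ge1/12$ is $\gtrsim b/12$.

By (a), all but negligibly many requests of $A\cup X$ have $|S_u|\ge\kappa_1/4$, so Lemma C.1 applies to them. Its error $1/50$ is smaller than the distance from the threshold $1/24$ to both $0$ and $1/12$. Consequently, negligibly many requests of $X$ are flagged, while the set $A'$ of flagged requests in $A$ satisfies
$$|A'|\gtrsim b/12.\tag{12}$$

**The third list gives a contradiction.** Condition on the first three batches. The modified distribution in step 4 has LP value at most $Z$. The restriction of $M$ to flagged requests is independent of the fourth batch and of the third rule's indices. Lemma B.1 therefore shows that the errors $\mathcal E_1,\mathcal E_2$ of $H_2$, for this restricted matching, are negligible. From now on, loads refer to $H_2$.

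Every edge of $H_2$ at $B$ comes from a flagged request of $X$, so $\sum_{v\in B}x_v\approx0$. The edges of $M$ at $A'$ are missed by $\mathcal C$, and hence are not in $H_2$. It follows that
$$\sum_{u\in A'}(1-x_u)\le\mathcal E_2+\sum_{v\in B}x_v\approx0 .$$

Let $y'_v$ be the weight of the edges of $H_2$ from $A'$ to $v$. It vanishes outside $Y$. Summing $x_u+x_v-1$ over these weighted edges gives
$$\sum_v(y'_v)^2\le\sum_vy'_vx_v\le\sum_{u\in A'}x_u(1-x_u)+\mathcal E_1\approx0 .$$
Combining the last two displays,
$$|A'|\approx\sum_{u\in A'}x_u=\sum_{v\in Y}y'_v\le\Big(|Y|\sum_v(y'_v)^2\Big)^{1/2}\approx0 .$$
This contradicts (12), because $\mathbb Eb=\Omega(Z)$. ∎
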